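# Optimal Regret without Resets in Nonlinear Control, for Almost Every Actuator Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A pendulum or a car with a weak motor has an unknown reachable set, unstable dynamics and often a discontinuous optimal bias, so the regret bounds available for continuous MDPs do not apply to it. We study learning from a single trajectory in Lipschitz systems whose controls saturate at a level $\rho$, and in which small deviations can be corrected by small changes of the control. The noise is arbitrary and may be absent. We prove that the worst-case regret under bounded span is $\Theta(T/\ln T)$, even for one-dimensional deterministic systems of finite diameter. Our main result is that this slow rate is exceptional. For *every* such system and *almost every* $\rho$ at which the span is finite, a polynomial-time algorithm, EUCRL, has regret $\widetilde O(T^{1-1/(p+2)})$, where $p$ is the dimension of the reachable set plus the number of controls. This exponent is minimax optimal. The limits at which EUCRL has no polynomial rate form a set of Hausdorff dimension zero. For deterministic communicating systems we also remove the span assumption, with no loss in the exponent when the state is two-dimensional.

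## 1 Introduction

In average-reward reinforcement learning (RL), an agent controls an unknown system along one trajectory, and its regret compares the reward it collects with the optimal gain [1]. For finite weakly-communicating MDPs, the optimal regret is now attained at long horizons without knowing the diameter or the bias span [2, 3]. Much less is known about the continuous systems that such MDPs are often meant to model.

**Misspecified states and saturation.** Fruit, Pirotta and Lazaric [4] motivate their algorithm TUCRL with Mountain Car. The motor is weak, so part of the state space is unreachable, and the learner does not know which part. Their guarantee concerns finite MDPs and does not cover this example, because a discretised car is not a Markov process. The weak motor also causes a second difficulty. Of two nearby states, one may clear the hill while the other needs a further swing, so the optimal bias is discontinuous.

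Existing analyses of continuous problems rule this out by assumption. In [5, 6, 7] the law of the next state is Hölder in total variation, which excludes deterministic motion and noise acting only through the velocity. In [8, 9] similar smoothing comes from full-rank Gaussian noise. Episodic methods assume a Lipschitz optimal value [10, 11], but under unstable dynamics its Lipschitz constant can be exponential in the episode length. The discounted analysis of [12] allows instability, with an exponent that deteriorates as the discount tends to one. The adaptive control bounds of [13] use a known stable nominal system and unsaturated controls.

In this paper we assume no regularity of the bias and no smoothing by the noise. We show that bounded span alone yields regret $O(T/\ln T)$, and that no algorithm does better in the worst case (Thms. 2 and 5). However, in any system that can correct small deviations, almost every actuator limit allows the optimal rate of a Lipschitz *bandit* on the reachable state-control pairs (Thms. 1 and 4). For deterministic dynamics, a qualitative communication assumption like that of [4] can replace the span assumption (Thm. 3). For Mountain Car with friction, both results give $\widetilde O(T^{4/5})$. To our knowledge, these are the first polynomial regret bounds for such systems without resets.

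**Ideas used from earlier work.** Reserving part of the control range to correct errors is standard in robust predictive control [14], and stabilisability is used to build finite abstractions in [15]. Treating the position inside a cell as adversarial goes back to Parti-game [16]. Colonius and Kliemann [17] show, under a local controllability condition, that exact and approximate controllability agree for all but countably many control ranges. Young [18] used monotonicity in a resource to obtain guarantees for most cache sizes in paging. Our algorithm borrows discounting with span truncation from [19, 3], the restriction to visited states from [4], and doubling batches from [20].

## 2 Preliminaries

The state space $\mathcal S$ is a product of $d$ compact intervals and circles. Controls lie in $[-2,2]^m$, with $m\ge1$. We write $|\cdot|$ for the sup-distance on states, controls and pairs. The system evolves as
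$$x_{t+1}=f(x_t,u_t,\xi_t),$$
where $f$ is measurable and the $\xi_t$ are i.i.d., independent of the past, with an arbitrary law. The reward $r_t\in[0,1]$ has conditional mean $r(x_t,u_t)$. We put $P\phi(x,u)=\mathbb E\,\phi(f(x,u,\xi))$.

The *reachable set* $\mathcal S^C$ is the smallest closed set that contains $x_1$ and is mapped into itself by every $f(\cdot,u,\xi)$. For each dyadic $\epsilon\le1$, fix a grid of $O(\epsilon^{-d})$ cells of diameter at most $\epsilon$. Let $c$ and $d^C\le d$ be such that at most $c\epsilon^{-d^C}$ cells meet $\mathcal S^C$, and put $p=d^C+m$.

An *actuator limit* $\rho\in(0,2]$ restricts the controls to $|u|\le\rho$. The number 2 is only a normalisation: after rescaling, it can stand for any level above $\rho$. The optimal $n$-step values are $J_0^\rho=0$ and $J_{n+1}^\rho=\max_{|u|\le\rho}(r+PJ_n^\rho)$. The *gain* and the *span* are
$$g(\rho)=\limsup_{n\to\infty} \frac{J^\rho_n(x_1)}n,\qquad H(\rho)=\sup_n\ \max_{x,z\in\mathcal S^C}\big(J^\rho_n(x)-J^\rho_n(z)\big).$$
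If the optimality equation has a bounded solution $h^*$ on $\mathcal S^C$, continuous or not, then $H(\rho)\le2\,sp\{h^*\}$.

**Learning problem.** The learner knows $\mathcal S$, $\rho$ and the horizon $T\ge2$, and it observes states and rewards. It does not know $f$, $r$, the noise law, $\mathcal S^C$ or $d^C$. Its regret is
$$\Delta(\mathfrak A,\rho,T)=Tg(\rho)-\mathbb E\sum_{t=1}^Tr_t .$$
The learner and the benchmark have the same actuator limit.

**Assumption 1.** *The maps $r$ and $f(\cdot,\cdot,\xi)$ are $L$-Lipschitz for every $\xi$, with $L\ge1$.*

**Assumption 2 (incremental stabilisability).** *There are $\kappa\ge1$, $\lambda\in[0,1)$ and a metric $\mathsf d$ on $\mathcal S$ with $|x-z|\le\mathsf d(x,z)\le\kappa|x-z|$ such that the following holds. Whenever $x,z\in\mathcal S^C$ and $|v|+\kappa\,\mathsf d(x,z)\le2$, some control $u$ satisfies*
$$|u-v|\le\kappa\,\mathsf d(x,z),\qquad \mathsf d\big(f(x,u,\xi),f(z,v,\xi)\big)\le\lambda\,\mathsf d(x,z)\quad\text{for all }\xi .$$

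The learner knows neither the metric nor the correcting control. The correction may exceed the limit $\rho$, so Asm. 2 does not make the bias continuous (see Sec. 5).

**Example 1.** Let $q$ lie in an $m$-dimensional torus and let
$$\dot q_{t+1}=(1-\mu)\dot q_t+F(q_t,\dot q_t)+\Gamma(q_t)u_t+\xi_t,\qquad q_{t+1}=q_t+\dot q_{t+1}.$$
Here $\mu\in(0,1)$, $F$ and $\xi$ are bounded, $F$ and $\Gamma$ are Lipschitz, and $\Gamma$ is invertible. A large box of velocities is invariant. If the positions of $x$ and $z$ differ by $e$, choose $u$ so that their next velocities differ by $-e/2$. Their next positions then differ by $e/2$, so Asm. 2 holds with $\lambda=1/2$.

This class contains the torque-limited pendulum, and Mountain Car with friction in place of its walls and speed cap. If the system is also restarted at $x_1$ with probability $1/H$ per step, both assumptions persist and $H(\rho)\le H$ for all $\rho$.

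Below, $C$ denotes constants depending only on $\mathcal S,m,c,d^C,L$ and, when Asm. 2 is used, on $\kappa,\lambda$.

## 3 Eroded Upper-Confidence for Reinforcement Learning (EUCRL)

EUCRL is optimistic about sampling error and pessimistic about discretisation error. Fix a resolution $\epsilon$ and a set $\mathcal A$ of $A=(2/\epsilon)^m$ controls that is $\epsilon$-dense in $[-\rho,\rho]^m$. We view a function $V$ on cells as a function on states, and define its *erosion* by
$$V^\ominus(y)=\min_{|y'-y|\le L\epsilon}V(y').$$
If $x$ and $x'$ share a cell, Asm. 1 gives, however irregular $V$ is,
$$PV^\ominus(x',a)\le PV(x,a).\tag{1}$$

For each pair $(s,a)$ of a cell and a control, its plays numbered $2^j,\dots,2^{j+1}-1$ form a *batch* ($j\ge0$). Given a span cap $B\ge1$ and a bonus scale $\beta$, put $\tau=B/\epsilon$ and $\gamma=1-1/\tau$. Define
$$Q_tV(s,a)=\min\Big\{\tau,\ \min_b\Big[\frac1{|b|}\sum_{i\in b}\big(r_i+\gamma V^\ominus(x_{i+1})\big)+\frac\beta{\sqrt{|b|}}\Big]\Big\},$$
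$$\mathcal L_tV(s)=\min\Big\{\max_aQ_tV(s,a),\ B+\min_{s'\text{ visited}}\max_aQ_tV(s',a)\Big\},$$
where $b$ ranges over the batches of $(s,a)$ completed before time $t$.

> **Run** with resolution $\epsilon$ and capacity $N$:
> 1. Discard all data and set $V\equiv\tau$.
> 2. Mark the cell $s_t$ of $x_t$ as visited. If more than $N/A$ cells are visited, end the run.
> 3. Apply $V\leftarrow\mathcal L_tV$ once, and repeat until $V\le\mathcal L_tV+\epsilon$. Call the result $V_t$.
> 4. Play $u_t\in\arg\max_aQ_tV_t(s_t,a)$, increase $t$ and return to 2.
>
> **EUCRL** with inputs $L$ and $H\ge1$: set $B=2H$ and $\beta=2(B+1)\sqrt{\ln T}$. For the dyadic $\epsilon\in[1/T,1]$ in increasing order, perform a run with $N=\epsilon^2T$. If all runs end before time $T$, act arbitrarily.

The grid is coarsened whenever too many cells have been discovered, which adapts it to the unknown $d^C$. Only visited cells are stored, and each repetition in step 3 lowers some value by more than $\epsilon$. The running time is therefore polynomial in $T,H,d,m$.

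### 3.1 Analysis of EUCRL

**Theorem 1.** *Let Asms. 1 and 2 hold, and let $H\ge1$, $\alpha\in(0,1]$ and $\delta\in(0,1)$. There is a set $E$ of limits, covered by intervals $I_i$ with $\sum_i|I_i|^\alpha\le\delta$, such that for every $\rho\notin E$ with $H(\rho)\le H$ and every $T\ge2$,*
$$\Delta(\mathrm{EUCRL},\rho,T)\le \frac C\delta\,T^{1-\frac\alpha{p+2}}+CH\,T^{1-\frac1{p+2}}\ln T .$$

Take $\alpha=1$ and let $\delta\to0$. The regret is then $O(T^{1-1/(p+2)}\ln T)$ for almost every limit of span at most $H$. Letting also $\alpha\to0$ shows that, outside a set of such limits of Hausdorff dimension zero, the regret is $O(T^{1-a})$ for some $a>0$.

The constant $C$ in this proof is polynomial in $L$. Running EUCRL with $L=H=\ln T$ therefore gives $\widetilde O(T^{1-1/(p+2)})$ asymptotically for almost every limit of finite span, without knowing either constant.

The same algorithm has a guarantee at every limit, even without Asm. 2.

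**Theorem 2.** *Under Asm. 1, $\Delta(\mathrm{EUCRL},\rho,T)\le CHT/\ln T$ whenever $H(\rho)\le H$.*

We outline the argument here. The full proofs are in Apps. A–C.

**Optimism.** We do not compare $V_t$ with the optimal bias. A *certificate* of gain $\bar g\le1$ and span $B$ at resolution $\epsilon$ is a function $w$ from cells to $[0,B]$ with the following property. Each cell $s$ that meets $\mathcal S^C$ has a control $a(s)\in\mathcal A$ such that
$$\bar g+w(s)\le r(x,a(s))+Pw^\ominus(x,a(s))\qquad\text{for all }x\in s\cap\mathcal S^C.\tag{2}$$

**Lemma 1.** *Suppose such a certificate exists and $\epsilon\ge1/T$. A run with cap $B$, capacity $N$ and $\beta=2(B+1)\sqrt{\ln T}$, started anywhere in $\mathcal S^C$, satisfies*
$$\mathbb E\sum_{t\in\mathrm{run}}(\bar g-r_t)\le C\big(\epsilon T+BN+B\sqrt{NT}\ln T\big).$$
*If the dynamics are deterministic and $\beta=2\sqrt{\ln T}$, the last term can be replaced by $\sqrt{NT\ln T}$.*

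A pair may have far more successor cells than samples, so its transition law cannot be estimated accurately. The proof uses instead that the sequence $(V_t)$ decreases, and that there are few decreasing sequences.

**From span to certificates.** Bounded span gives continuous subsolutions of the optimality equation, at a small loss in gain.

**Lemma 2.** *Let $H(\rho)\le H$ and $n\ge1$. There is a $(2L)^n$-Lipschitz function $h:\mathcal S\to[0,2H]$ such that, with $g'=g(\rho)-H/n$,*
$$\text{for every }z\in\mathcal S^C\text{ there is }|v|\le\rho\text{ with }\ g'+h(z)\le r(z,v)+Ph(z,v).\tag{3}$$

Taking $n$ of order $\ln T$ leads to Thm. 2. The next lemma avoids the exponential Lipschitz constant by using a little extra control. Put $K=3\kappa^2L/(1-\lambda)$.

**Lemma 3.** *Let Asms. 1 and 2 hold. Suppose a measurable $h:\mathcal S^C\to[0,B]$ satisfies (3) with some $g'\le1$ at a limit $\rho'\le\rho-K\epsilon$. Then at limit $\rho$ there is a certificate of gain $g'-2LK\epsilon$ and span $B$ at resolution $\epsilon$.*

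**Most limits are not critical.** By these lemmas, EUCRL competes with the best controller whose motor is weaker by $K\epsilon$. The gain is monotone in $\rho$ and lies in $[0,1]$. For most $\rho$, such a weakening therefore costs only $O(\epsilon)$ per step.

## 4 Deterministic systems with infinite diameter

A continuous system can have infinite diameter even on its reachable set, because states near the boundary of that set may take arbitrarily long to reach. Its span may also be hard to bound. For deterministic dynamics neither quantity is needed.

Suppose that $x_1$ is a rest point, that is, $f(x_1,0)=x_1$. Call $\rho$ *communicating* if, from every state of $\mathcal S^C$, controls of size at most $\rho$ can bring the system arbitrarily close to $x_1$. This is the analogue of the initial-state assumption of [4].

**Theorem 3.** *Let the dynamics be deterministic with rest point $x_1$, let Asms. 1 and 2 hold, and let $d\ge2$. A single run, tuned using only $\mathcal S,m,\rho,L$ and $T$, has regret*
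$$O\big(T^{1-\frac1{2d+m}}\ln^3T\big)$$
*for almost every communicating $\rho$. The implied constant depends on the system and on $\rho$.*

The rewards may still be noisy. When $d=d^C=2$ we have $2d+m=p+2$, so the exponent is that of Thm. 1.

The proof (App. D) uses monotonicity a second time. The reachable set grows with $\rho$, so for most limits the last $\sigma$ of motor power adds only a thin layer of about $\sigma^{1-d}$ cells of size $\sigma$. A state in that layer can be approached by first travelling to the layer and then crossing each of its cells at most once.

## 5 Exploration-exploitation at a critical limit

We first show that the exponent in Thm. 1 cannot be improved, even after discarding a small set of limits. Proofs for this section are in App. E. Learners are assumed to depend measurably on $\rho$.

**Theorem 4.** *Fix $d,m\ge1$ and put $p=d+m$. There is $c_0>0$ such that, for every learner and every $T$, some system has regret at least $c_0T^{1-1/(p+2)}$ for at least half of the limits in $[1,2]$. The system has deterministic dynamics and Bernoulli rewards. It satisfies Asms. 1 and 2 with constants depending only on $d$, and $H(\rho)\le d$ for all $\rho$.*

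We next show that the exceptional set cannot be removed.

**Example 2.** Let $\mathcal S=\mathbb R/20\mathbb Z$, let $|x|$ be the distance to $0$, and let $m=2$. For a 1-Lipschitz function $\psi:[-2,2]\to[0,1]$ with a zero $\theta\in[0,1]$, put
$$f(x,u)=x+\tfrac32+\min\{|x|,1\}+u^1+\psi(u^2),\qquad r(x,u)=\min\{1,(2-|x|)_+\}.$$
There is no noise. Asms. 1 and 2 hold with $L=4$, $\kappa=2$ and $\lambda=0$. For $\rho\ge1$, every state can be reached from every other in 20 steps, so $H(\rho)\le20$.

**Theorem 5.** *There are absolute constants $c_0,T_0>0$ with the following property. For every family of learners $(\mathfrak A_T)$ and every $T_1\ge T_0$, there is a function $\psi$ such that*
$$\Delta(\mathfrak A_T,\tfrac32,T)\ge c_0\,T/\ln T\qquad\text{for all }T\in\{T_1,T_1^2,T_1^4,\dots\}.$$

At $\rho=3/2$ the motor is just strong enough to hold the state $0$. An error $\epsilon$ in the control expels the system from the rewarding region within $O(\ln(1/\epsilon))$ steps. Hence reaching average regret $\eta$ can take time exponential in $1/\eta$, although the diameter is finite and known.

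The example also shows that Thm. 1 does not rest on a hidden regularity of the bias. For every $\rho=3/2+\sigma$ with $\sigma\in[0,1/2]$, the state $\sigma$ can be held forever at reward 1. Any state just to its right is forced out of the rewarding region. The optimal bias is thus discontinuous for a whole interval of limits.

## 6 Conclusion

Bounded span does not make Lipschitz systems learnable at a polynomial rate. In stabilisable systems, the obstruction is confined to a set of actuator limits of dimension zero, and almost every limit allows the optimal nonparametric rate. Three questions remain open: **1)** the optimal exponent in Thm. 3 when $d\ge3$; **2)** whether the span assumption can be removed for noisy dynamics; **3)** the extension to discontinuous dynamics, such as impacts or the goal reset of the standard Mountain Car benchmark, which Asm. 1 excludes.

## A Regret of a run (Lemma 1)

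Condition on the history before the run, and number its steps $1,\dots,n$, where $n\le T$. We may assume $N\ge A$, since otherwise the run is empty. As $A\ge1/\epsilon$, we have $\tau\le BA$.

Each $\mathcal L_t$ is monotone and preserves the range $[0,\tau]$, and $\mathcal L_{t+1}\le\mathcal L_t$. The iterates start at $\tau$, so they decrease. By the definition of $\mathcal L_t$, every $V_t$ has span at most $B$ and is constant on the unvisited cells.

### A.1 Optimism

Put $W=w+\tau\bar g-B$. Then $W\le\tau$, and $W$ has span at most $B$. Since $(1-\gamma)Pw^\ominus\le B/\tau$, inequality (2) gives
$$W(s)\le r(x,a(s))+\gamma PW^\ominus(x,a(s))\qquad(x\in s\cap\mathcal S^C).\tag{4}$$

Centre each variable below by its conditional mean. Let $\mathcal E$ be the event that:

- on each completed batch $b$, the centred sums of $r_i$ and of $r_i+\gamma W^\ominus(x_{i+1})$ are at most $\beta\sqrt{|b|}$ in absolute value;
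- over the run, the centred sum of $r_t+\gamma V_t(x_{t+1})$ is at most $\beta\sqrt T$ in absolute value.

Label a batch by its index $j$ and by the order in which its pair was first played. There are at most $T^2$ labels, and membership of a step in a batch is predictable. Every variable has conditional range of length at most $B+1$, or at most 1 if the dynamics are deterministic. By the Azuma–Hoeffding inequality, each bound fails with probability at most $2T^{-8}$. Hence $\mathbb P(\mathcal E)\ge1-1/T$.

On $\mathcal E$, (4) implies $\max_aQ_tW(s,a)\ge W(s)$ for visited cells. For unvisited cells the left side is $\tau\ge W(s)$. Since $W$ has span at most $B$, we get $\mathcal L_tW\ge W$. Induction over the iterates now gives, on all cells,
$$V_t\ge W\ge\tau(\bar g-\epsilon).\tag{5}$$

### A.2 Per-step regret

For a batch $b$ and a function $V$, put
$$D_b(V)=\sum_{i\in b}\big(V^\ominus(x_{i+1})-PV^\ominus(x_i,u_i)\big).$$
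Suppose $(s_t,u_t)$ has been played before, and let $b$ be its latest completed batch. Steps 3 and 4 give $V_t(x_t)\le Q_tV_t(s_t,u_t)+\epsilon$. On $\mathcal E$, inequality (1) and the Lipschitz property of $r$ then yield
$$V_t(x_t)\le r(x_t,u_t)+\gamma PV_t(x_t,u_t)+(L+1)\epsilon+\frac{2\beta}{\sqrt{|b|}}+\frac{D_b(V_t)_+}{|b|}.$$
At the first play of a pair, the span bound gives instead $V_t(x_t)\le\gamma PV_t(x_t,u_t)+B+1$. There are at most $N$ first plays.

At the $k$-th play of a pair, $k\ge2$, we have $|b|\ge k/4$. By Cauchy–Schwarz, the terms $|b|^{-1/2}$ therefore sum to at most $4\sqrt{NT}$. Each batch is the latest one for at most $2|b|$ plays. Summing over the run,
$$\sum_t\big(V_t(x_t)-\gamma V_t(x_{t+1})\big)\le\sum_tr_t+(L+1)\epsilon T+2BN+9\beta\sqrt{NT}+2Z,\tag{6}$$
where $Z=\sum_b\max_tD_b(V_t)_+$ and $b$ ranges over the completed batches.

The left side of (6) equals
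$$\frac1\tau\sum_tV_t(x_{t+1})+V_1(x_1)-V_n(x_{n+1})-\sum_{t<n}(V_t-V_{t+1})(x_{t+1}).$$
Each of the at most $N/A$ visited cells loses at most $\tau$ in value during the run. With (5), the expression is thus at least
$$n(\bar g-\epsilon)-\tau(1+N/A)\ge n(\bar g-\epsilon)-2BN.$$
Hence, on $\mathcal E$,
$$\sum_t(\bar g-r_t)\le(L+2)\epsilon T+4BN+9\beta\sqrt{NT}+2Z.\tag{7}$$
For deterministic dynamics, $Z=0$.

### A.3 Bounding $Z$

We show that $Z\le CB\sqrt{NT}\ln T$ with probability at least $1-1/T$. The argument is a chaining over decreasing sequences.

Extend $(V_t)$ to $t\le T$ by keeping it constant after time $n$. Write $Z=\sum_bD_b(V_{t(b)})$, where $t(\cdot)$ assigns a time to some of the completed batches and the others are omitted. For $0\le l\le l^*=\lceil\log_2T\rceil$, put $\delta_l=B2^{-l}$, and let $V_t^{(l)}$ be $V_t$ rounded down to a multiple of $\delta_l$.

A *description of level $l$* consists of:

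1. a list of at most $N/A$ cells;
2. a non-increasing sequence of $T$ functions of span at most $B$, constant off the list, whose values are multiples of $\delta_l$ in $[0,\tau]$;
3. a partial assignment of times to the triples $(s,a,j)$ with $s$ in the list, $a\in\mathcal A$ and $j\le\log_2T$.

The visited cells, the sequence $(V^{(l)}_t)$ and the assignment $t(\cdot)$ form such a description.

We count the descriptions. Since $\epsilon\ge1/T$, there are at most $e^{CN\ln T}$ lists. The sequence has at most $2N/A$ coordinates. Each is determined by the times at which it drops below each of $\tau/\delta_l\le2^lA$ levels. So there are at most $(T+1)^{2^{l+1}N}$ sequences. There are at most $(T+1)^{N(1+\log_2T)}$ assignments. The logarithm of the total number is therefore at most $C2^lN\ln^2T$.

Fix a description of level $l$. It determines the sequence of level $l-1$ by rounding. If step $i$ of the run belongs to a batch with assigned time $t$, put
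$$\phi_i=(V_t^{(l)})^\ominus-(V_t^{(l-1)})^\ominus,$$
omitting the second term when $l=0$. Otherwise put $\phi_i=0$. The function $\phi_i$ is predictable, and its range has length at most $\delta_l$.

Apply the Azuma–Hoeffding inequality and take a union bound. With probability at least $1-1/T$, for all levels and descriptions,
$$\sum_i\big(\phi_i(x_{i+1})-P\phi_i(x_i,u_i)\big)\le C\delta_l\sqrt{2^lNT}\ln T=CB2^{-l/2}\sqrt{NT}\ln T.$$
Use this for the realised descriptions and sum over $l$. The left sides telescope to $\sum_bD_b(V^{(l^*)}_{t(b)})$, which differs from $Z$ by at most $T\delta_{l^*}\le B$. This proves the bound on $Z$.

The failure events have total probability at most $2/T$, and the left side of (7) never exceeds $T$. Taking expectations proves Lemma 1. ∎

## B Construction of certificates

For each cell $s$, fix a point $c_s\in s$, chosen in $\mathcal S^C$ when possible.

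**Proof of Lemma 2.** Drop the superscript $\rho$. By invariance of $\mathcal S^C$, the sequence $\max_{\mathcal S^C}J_j$ is subadditive and $\min_{\mathcal S^C}J_j$ is superadditive. They differ by at most $H$. Fekete's lemma places $jg(\rho)$ between them, so $|J_j-jg(\rho)|\le H$ on $\mathcal S^C$. Put
$$h=\max_{1\le j\le n}(J_j-jg').$$
On $\mathcal S^C$, the term $j=n$ is nonnegative and every term is at most $2H$. Truncating $h$ to $[0,2H]$ therefore changes nothing there. By induction, $J_j$ is $(L+\dots+L^j)$-Lipschitz, so $h$ is $(2L)^n$-Lipschitz.

Given $z\in\mathcal S^C$, let $j$ attain the maximum and let $v$ attain $J_j(z)$. Then
$$g'+h(z)=r(z,v)+P\big(J_{j-1}-(j-1)g'\big)(z,v)\le r(z,v)+Ph(z,v),$$
where the case $j=1$ uses $h\ge0$. ∎

**Proof of Lemma 3.** Put $\eta=3\kappa L\epsilon/(1-\lambda)$, so that $\kappa\eta=K\epsilon$. Define
$$w(s)=\sup\{h(z):z\in\mathcal S^C,\ \mathsf d(c_s,z)\le\eta\},$$
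with $w(s)=0$ if the set is empty.

Let $s$ meet $\mathcal S^C$. Choose $z$ in this set with $h(z)\ge w(s)-\epsilon$, and take $v$ from (3). Apply Asm. 2 to $c_s$, $z$ and $v$. It gives a control $u$ with $|u-v|\le K\epsilon$, hence $|u|\le\rho$, and
$$\mathsf d\big(f(c_s,u,\xi),f(z,v,\xi)\big)\le\lambda\eta\quad\text{for all }\xi.$$
Let $a(s)\in\mathcal A$ be within $\epsilon$ of $u$.

Fix $x\in s$ and $\xi$. Let $s'$ be any cell containing a point within $L\epsilon$ of $f(x,a(s),\xi)$. Then $|c_{s'}-f(c_s,u,\xi)|\le(2L+1)\epsilon\le3L\epsilon$, and so
$$\mathsf d\big(c_{s'},f(z,v,\xi)\big)\le3\kappa L\epsilon+\lambda\eta=\eta.$$
Since $f(z,v,\xi)\in\mathcal S^C$, this shows that $w^\ominus(f(x,a(s),\xi))\ge h(f(z,v,\xi))$.

Also $r(x,a(s))\ge r(z,v)-L(K+1)\epsilon$. Taking expectations and using (3), we obtain (2) with gain $g'-\epsilon-L(K+1)\epsilon\ge g'-2LK\epsilon$. ∎

## C Proofs of Theorems 1 and 2

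Let $\epsilon_T$ be the smallest dyadic $\epsilon\in[1/T,1]$ with $c\epsilon^{-d^C}(2/\epsilon)^m\le\epsilon^2T$. If there is none, then $T\le C$ and both theorems are trivial. Otherwise $\epsilon_T\le CT^{-1/(p+2)}$, and a run at resolution $\epsilon_T$ cannot exceed its capacity. Only resolutions $\epsilon\le\epsilon_T$ are therefore used.

Suppose each of them admits a certificate of span $2H$ and gain at least $g(\rho)-\omega$, where $\omega\ge0$. Sum Lemma 1 over the runs, with $N=\epsilon^2T$. The sum is geometric, so
$$\Delta(\mathrm{EUCRL},\rho,T)\le\omega T+CH\epsilon_TT\ln T.\tag{8}$$

**Proof of Theorem 1.** For $y\le2$, define
$$G(y)=\sup\{g(\rho'):0<\rho'\le y,\ H(\rho')\le H\},$$
with $\sup\emptyset=0$. This function is non-decreasing with values in $[0,1]$. Since $g$ is non-decreasing, $G(\rho)=g(\rho)$ whenever $H(\rho)\le H$.

Let $\epsilon\le\epsilon_T$. If $G(\rho-K\epsilon)>0$, choose $\rho'\le\rho-K\epsilon$ with $H(\rho')\le H$ and $g(\rho')\ge G(\rho-K\epsilon)-\epsilon$. Apply Lemma 2 at $\rho'$ with $n\ge H/\epsilon$, and then Lemma 3. This gives a certificate of span $2H$ and gain at least $G(\rho-K\epsilon)-C\epsilon$. If $G(\rho-K\epsilon)=0$, the certificate $w=0$ of gain 0 suffices. So (8) holds with
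$$\omega=G(\rho)-G(\rho-K\epsilon_T)+C\epsilon_T.$$

Let $E$ be the set of $\rho$ such that $G(\rho)-G(\rho-\sigma)>5\sigma^\alpha/\delta$ for some $\sigma\in(0,1]$. By the Vitali covering lemma, there are disjoint intervals $[\rho_i-\sigma_i,\rho_i]$ of this kind whose fivefold enlargements cover $E$. The increments of $G$ over them sum to at most 1. Hence $\sum_i(5\sigma_i)^\alpha\le5\sum_i\sigma_i^\alpha\le\delta$.

For $\rho\notin E$ we have $G(\rho)-G(\rho-\sigma)\le5\sigma^\alpha/\delta$ for every $\sigma>0$, the case $\sigma>1$ being trivial. Substituting $\sigma=K\epsilon_T$ completes the proof. ∎

**Proof of Theorem 2.** Take $h$ from Lemma 2 at limit $\rho$, and put $w(s)=h(c_s)$. For a cell meeting $\mathcal S^C$, let $v$ satisfy (3) at $c_s$, and let $a(s)$ be within $\epsilon$ of $v$. As in App. B, every cell $s'$ that enters $w^\ominus(f(x,a(s),\xi))$ has $|c_{s'}-f(c_s,v,\xi)|\le3L\epsilon$. Thus (8) holds with
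$$\omega=H/n+4L(2L)^n\epsilon_T.$$
Choose $n=\lfloor\ln T/(2(p+2)\ln(2L))\rfloor$, which is positive unless $T\le C$. The first term is then at most $CH/\ln T$, and the second is at most $CT^{-1/(2(p+2))}$. ∎

## D Proof of Theorem 3

Let $R(y)$ be the set of states reachable from $x_1$ with controls of size at most $y$, with $R(y)=\{x_1\}$ for $y\le0$. Put $\eta_\sigma=\sigma/(2\kappa)$. Fix a communicating $\rho$.

### D.1 Tracking

Let $z_i\in\mathcal S^C$ and $|v_i|\le\rho-\sigma$ satisfy $\mathsf d(f(z_i,v_i),z_{i+1})\le(1-\lambda)\eta_\sigma$. Start in $\mathcal S^C$ within $\mathsf d$-distance $\eta_\sigma$ of $z_0$. By Asm. 2 and induction, controls of size at most $\rho-\sigma/2$ keep the state within $\eta_\sigma$ of $z_i$. If $(z_i)$ is an exact trajectory, the distance shrinks by a factor $\lambda$ at each step.

For dyadic $\sigma$, use the coarsest grid whose resolution $\epsilon_\sigma$ satisfies $\kappa\epsilon_\sigma\le(1-\lambda)\eta_\sigma/2$. Let $n_\sigma(y)\le C\sigma^{-d}$ be the number of its cells that meet $R(y)$.

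A finite trajectory can be *shortened* as follows: on entering a cell, jump to the last point of the trajectory in that cell. The result has the same endpoint, visits each cell at most once after its start, and can be tracked as above.

### D.2 Shortest paths

Let $D(\sigma)$ be the least $n$ with the following property. For all $x\in\mathcal S^C$ and $y\in R(\rho-\sigma)$, at most $n$ controls of size at most $\rho-\sigma/2$ lead from $x$ to within $\eta_\sigma$ of $y$.

**Lemma 4.** *For almost every communicating $\rho$, $D(\sigma)=O(\sigma^{1-d}\ln^2(1/\sigma))$ as $\sigma\to0$ along dyadic values.*

*Proof.* From each $x\in\mathcal S^C$, some finite control sequence ends at distance less than $\eta_\rho$ from $x_1$. By continuity, this remains true for nearby starting points and slightly smaller controls. Compactness gives a dyadic $\sigma_0\le\rho$ such that controls of size at most $\rho-\sigma_0$ do this in uniformly bounded time. Next, track the constant trajectory at $x_1$ until the distance is at most $\eta_{\sigma_0}$, and then track a shortened trajectory to $y$. Hence $D(\sigma_0)<\infty$.

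Now let $\sigma\le\sigma_0/2$, and fix $k$ with $\lambda^k\le1/4$. Take a trajectory from $x_1$ to $y$ with controls of size at most $\rho-\sigma$. Let $z$ be its last point whose cell meets $R(\rho-2\sigma)$, and let $y'$ lie in that intersection. The system can wait at $x_1$, so $y'$ is the endpoint of a $k$-step trajectory with controls of size at most $\rho-2\sigma$, starting at some $y''\in R(\rho-2\sigma)$.

From any $x\in\mathcal S^C$, proceed in three stages.

1. Get within $\eta_{2\sigma}=2\eta_\sigma$ of $y''$, in at most $D(2\sigma)$ steps.
2. Track the $k$ steps to $y'$. The state is now within $\eta_\sigma/2$ of $y'$, hence within $\eta_\sigma$ of $z$.
3. Track the shortened trajectory from $z$ to $y$. After $z$, its cells are distinct, and they meet $R(\rho-\sigma)$ but not $R(\rho-2\sigma)$.

All controls have size at most $\rho-\sigma/2$. Therefore
$$D(\sigma)\le D(2\sigma)+k+\big[n_\sigma(\rho-\sigma)-n_\sigma(\rho-2\sigma)\big].$$
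The function $n_\sigma$ is non-decreasing, so the integral of the bracket over $\rho\in(0,2]$ is at most $C\sigma^{1-d}$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $\rho$ the bracket is $O(\sigma^{1-d}\ln^2(1/\sigma))$ along dyadic $\sigma$. Since $d\ge2$, summing the recursion proves the lemma. ∎

### D.3 Completing the regret bound

Put $\rho'=\rho-\sigma$. We claim that some infinite trajectory with controls of size at most $\rho'$, starting at some $y\in\overline{R(\rho')}$, has all partial sums of $r-g(\rho')$ nonnegative.

Suppose not. The set of starting points and control sequences is compact, and each partial sum is continuous on it. So there are $n_0$ and $c'>0$ such that every such trajectory has a partial sum below $-c'$ within $n_0$ steps. Since $\overline{R(\rho')}$ is invariant under these controls, every trajectory from $x_1$ splits into such blocks. This contradicts the definition of $g(\rho')$, and proves the claim.

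From any $x\in\mathcal S^C$, we can get within $\frac32\eta_\sigma$ of $y$ in $D(\sigma)$ steps. By Asm. 2, we can then track the trajectory of the claim forever, with controls of size at most $\rho-\sigma/4$. The tracking errors decay geometrically, so they cost at most $C$ in total reward. Consequently,
$$h(x)=\max_{|u_i|\le\rho-\sigma/4}\ \inf_{n\ge0}\ \sum_{i<n}\big(r(z_i,u_i)-g(\rho')\big),\qquad z_0=x,\quad z_{i+1}=f(z_i,u_i),$$
takes values in $[-D(\sigma)-C,0]$. By upper semicontinuity and compactness, the maximum is attained and $h$ is measurable. Restricting the infimum to $n\ge1$ shows that $h$ satisfies (3) with $g'=g(\rho')$ at limit $\rho-\sigma/4$.

Perform one run with a dyadic $\epsilon$ of order $T^{-1/(2d+m)}$, with $B=\epsilon^{1-d}\lceil\ln^3T\rceil$ and $\beta=2\sqrt{\ln T}$. Let $N=O(\epsilon^{-d-m})$ be the total number of pairs, so that the run never ends early.

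Take a dyadic $\sigma\in[4K\epsilon,8K\epsilon)$ and shift $h$ to be nonnegative. For large $T$, Lemmas 3 and 4 give a certificate of span $B$ and gain at least $g(\rho-8K\epsilon)-C\epsilon$. The monotone function $g$ is differentiable almost everywhere, so for almost every $\rho$ this gain is $g(\rho)-O(\epsilon)$.

Finally, $BN=O(\epsilon T\ln^3T)$, and $\sqrt{NT}=O(\epsilon T)$ because $d+m+2\le2d+m$. The deterministic case of Lemma 1 gives the theorem. ∎

## E Lower bounds

**Proof of Theorem 4.** We embed the usual Lipschitz bandit construction [21]. Let $\mathcal S=[-2,2]^d$, $x_1=0$ and $f(x,u)=(u^1,x^1,\dots,x^{d-1})$. Asm. 2 holds with $u=v$, $\lambda=1/2$ and $\mathsf d(x,z)=\max_i2^{d-i}|x^i-z^i|$. Trajectories with the same controls coincide after $d$ steps, so $H(\rho)\le d$.

For $\epsilon\le1/4$, take $M\ge\epsilon^{-p}$ points $\theta\in[-1,1]^p$ at mutual distance at least $2\epsilon$. System $\theta$ has Bernoulli rewards of mean $\frac12+(\epsilon-|(x,u)-\theta|)_+$. For $\rho\ge1$, the pair $\theta$ can be played once every $d+1$ steps. If $N_\theta$ counts the plays at distance less than $\epsilon$ from $\theta$, then
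$$\Delta\ge\epsilon\Big(\frac T{d+1}-\mathbb E_\theta N_\theta\Big).$$

Let $\mathbb P_0$ correspond to the constant mean $1/2$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le4\epsilon^2\mathbb E_0N_\theta$ and $\sum_\theta N_\theta\le T$. Pinsker's and Jensen's inequalities give
$$\frac1M\sum_\theta\mathbb E_\theta N_\theta\le \frac TM+T\epsilon\sqrt{\frac{2T}M}.$$
Take $\epsilon=c'T^{-1/(p+2)}$ with $c'$ small enough that the right side is at most $T/(4(d+1))$. For each $\rho\in[1,2]$, at least half of the systems then have regret at least $\epsilon T/(2(d+1))$. The systems do not depend on $\rho$, so one of them has this regret for at least half of the limits. ∎

**Proof of Theorem 5.** We first check the properties stated in Example 2. Changing $u^1$ by at most $2|x-z|$ makes the successors of $x$ and $z$ coincide, which gives Asm. 2.

Now hold the control at $(u^1,\theta)$ for 20 steps. The total displacement is at most 30 for $u^1=-1$ and at least 50 for $u^1=1$, and it is continuous in $u^1$. So every state can be reached in 20 steps. At $\rho=3/2$, the control $(-3/2,\theta)$ holds the state $0$, whence $g(3/2)=1$.

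Suppose that $\rho=3/2$ and $\psi(u_t^2)\ge\epsilon$ at all times. Each step then moves the state forward by at least $\min\{|x|,1\}+\epsilon$ and at most 5. From $(-2,2)$, the state is at or beyond $\epsilon$ after two steps. It then at least doubles until it reaches 1, and one more step takes it out of $(-2,2)$. So a reward of zero occurs at least once every $O(1+\ln(1/\epsilon))$ steps.

We draw $\psi$ at random. Put $T_k=T_1^{2^{k-1}}$ and $I_0=[0,1]$. Split $I_{k-1}$ into $4^kT_k$ equal slots and choose one uniformly. Let $I_k$ be its closed middle third, and let $\epsilon_k$ be the length of $I_k$. Then $\ln(1/\epsilon_k)=O(\ln T_k)$. Define
$$\psi(v)=\sum_{k\ge1}\min\{\epsilon_k,\operatorname{dist}(v,I_k)\}.$$
The terms vary on disjoint sets, so $\psi$ is 1-Lipschitz. It is at most 1, and it vanishes at the point $\theta\in\bigcap_kI_k$.

Outside the interior of the $k$-th chosen slot, $\psi$ is at least $\epsilon_k$ and is determined by $I_1,\dots,I_{k-1}$. Until the learner plays $u^2$ inside that slot, its observations do not depend on which slot was chosen. It therefore does so within $T_k$ steps with probability at most $4^{-k}$, on average over $\psi$.

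Since $\sum_k2\cdot4^{-k}<1$, Markov's inequality and a union bound give a single $\psi$ for which this probability is at most $1/2$ for every $k$. On the complementary event, $\mathfrak A_{T_k}$ receives $\Omega(T_k/\ln T_k)$ zero rewards. No reward exceeds $g(3/2)=1$, so the theorem follows. ∎
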